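# The Boundary of the Tie Set Determines Gains in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric classification with a near-uniform marginal, active learning beats passive rates when the Bayes classifier is unique, and fails to do so when the margin condition allows arbitrary ties between labels. We show that the cost of ties is governed by the boundary of the region where they occur. For any prescribed covering numbers of this boundary, we determine the minimax label complexity up to logarithmic factors. The active-to-passive label ratio tends to zero if and only if the boundary has zero volume. Savings are polynomial once its dimension is below $d$, and sufficiently regular ties leave the rate unchanged, whatever their mass. We also obtain the minimax rates under perimeter-type conditions on the ties. One multi-class procedure attains all these rates without knowing the smoothness exponent, the margin or the geometry.

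## 1 INTRODUCTION

The benefit of choosing which labels to query depends on how class probabilities separate. Suppose that the functions $\eta_y(x)=\mathbb P(Y=y\mid X=x)$ are $\alpha$-Hölder on the $d$-dimensional cube and that $P_X$ is near uniform. For two labels, separation is usually expressed by one of
$$\text{(i) } \mathbb P(|\eta_1-\eta_2|\le\tau)\lesssim\tau^\beta,\qquad \text{(ii) } \mathbb P(0<|\eta_1-\eta_2|\le\tau)\lesssim\tau^\beta .$$
The passive rate is $n^{-\alpha(\beta+1)/(2\alpha+d)}$ under both (Audibert and Tsybakov, 2007). Under (i), active learners replace $d$ by $d-\alpha\beta$ (Minsker, 2012; Locatelli et al., 2017). Under (ii), which permits ties, Kpotufe, Yuan and Zhao (2022) proved that they cannot improve the rate at all. Yuan et al. (2024) extended this to ties among only some of the labels, and identified non-uniqueness of the Bayes classifier as the source of difficulty.

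This leaves open which ties are harmful. The upper-bound of Kpotufe et al. (2022, Theorem 2) depends on the mass of the ties, and has the passive exponent whenever that mass is a positive constant, even if the ties fill a single ball. Their lower-bound, in contrast, uses a tie set perforated everywhere by tiny holes. We characterize the range between these cases.

- **Dimension sets the rate.** If the boundary of the tie set has box dimension $D$, the minimax active rate is, up to logarithms (Corollary 1),
$$n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\gamma}},\qquad \gamma=\min\Big\{\alpha\beta,\ d-\alpha\beta,\ (d-\alpha\beta)\frac{d-D}{D}\Big\}. \tag{1}$$
For $d\ge2$ and $\alpha\beta\le1$, ties with a Lipschitz boundary therefore allow the full gain known under (i). Formula (1) is a special case of Theorem 1, which treats arbitrary covering numbers.

- **Volume decides whether there is a gain.** The fraction of the passive label budget that an active learner needs is asymptotically proportional to the volume of the boundary (Theorem 2). This statement has no logarithmic slack.

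- **Regularity on average also restores gains.** Smoothness and (ii) already force a fractional perimeter bound of order $\alpha\beta$ on the tie set. Any higher order yields polynomial savings, whose exponent we determine (Theorem 3).

Earlier procedures for this setting keep sampling a region until they can label it, so they never leave a tie region. Ours abandons regions in which a random search finds too little evidence of a margin. The main difficulty is that the informative parts of space can be arbitrarily thin, so abandoning a region is never safe. We bound the total mass lost by these decisions (Proposition 2).

Several ingredients have precedents. Box-counting conditions were placed on decision boundaries by Scott and Nowak (2006), and on jump sets in active regression by Castro et al. (2005). Here decision boundaries of measure zero are unrestricted, and $\eta$ has no jump at the edge of the tie set. Concentrating measurements near earlier detections underlies adaptive cluster sampling (Thompson, 1990) and adaptive sensing (Haupt et al., 2011; Castro and Tánczos, 2015). Splitting a budget evenly among survivors is the principle of sequential halving (Karnin et al., 2013). Giving up on noisy points appears in Hanneke and Yang (2015) and, with a loss that rewards abstention, in Puchkin and Zhivotovskiy (2021) and Zhu and Nowak (2022). We take label elimination from Kpotufe et al. (2022) and adaptation to $\alpha$ from Locatelli et al. (2017).

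**Paper Outline.** Section 2 gives the setting, Section 3 the results and the procedure, and Section 4 all proofs.

## 2 PROBLEM SETTING

Let $P$ be a distribution on $[0,1)^d\times[L]$, with $L\ge2$ and regression function $\eta=(\eta_1,\dots,\eta_L)$. A *scale* is a number $2^{-j}$ with $j\ge0$. An *$r$-cell* is a half-open dyadic cube of side $r$.

**Definition 1.** $\eta$ is **$(\lambda,\alpha)$-Hölder**, for $\alpha\in(0,1]$, if $\|\eta(x)-\eta(x')\|_\infty\le\lambda\|x-x'\|_\infty^\alpha$ for all $x,x'$.

**Definition 2.** $P_X$ is **near uniform** if every $r$-cell $\mathcal C$ of positive mass, at every scale $r$, satisfies $c_dr^d\le P_X(\mathcal C)\le r^d/c_d$.

This is the regularity condition of Minsker (2012). Its first inequality is the strong density condition of Kpotufe et al. (2022). Cells of mass zero are ignored from now on.

### 2.1 Active Learning

An active learner knows the support of $P_X$. It sequentially queries at most $n$ points of the support, and each query at $x$ returns a fresh label drawn from $\eta(x)$. A passive learner receives $n$ i.i.d. pairs from $P$. With $\eta_{(1)}=\max_y\eta_y$, the excess risk of the output $\hat h$ is
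$$\mathcal E(\hat h)=\int(\eta_{(1)}-\eta_{\hat h})\,dP_X .$$
For a given class of distributions, $\Lambda_{\rm act}(\varepsilon)$ is the least $n$ for which some active learner has $\mathbb E\,\mathcal E(\hat h)\le\varepsilon$ throughout the class. We define $\Lambda_{\rm pas}(\varepsilon)$ likewise.

### 2.2 Margin and Ties

**Definition 3.** Let $\mathcal M(x)$ be the smallest positive value of $\eta_{(1)}(x)-\eta_y(x)$ over $y$, or $\infty$ if there is none. **Tsybakov's margin condition** (TMC) holds if $P_X(\mathcal M\le\tau)\le C_\beta\tau^\beta$ for all $\tau>0$.

This is the multi-class form of (ii). For labels $y\ne z$, put
$$g_{yz}=\eta_{(1)}-\min(\eta_y,\eta_z),\qquad T_{yz}=\{g_{yz}=0\}.$$
The **tie set** $T_{yz}$ is where both labels are Bayes optimal. The function $g_{yz}$ is $(2\lambda,\alpha)$-Hölder, and TMC gives
$$P_X(0<g_{yz}\le\tau)\le C_\beta\tau^\beta. \tag{2}$$

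**Definition 4.** A cell $\mathcal C$ is **mixed** for a set $T$ if both $\mathcal C\cap T$ and $\mathcal C\setminus T$ have positive mass. A **profile** is an integer-valued function $m$ of the scale with
$$m(1)=1,\qquad m(\rho)\le m(\rho/2)\le2^dm(\rho).$$
The set $T$ *has profile $m$* if, for every $\rho$, at most $m(\rho)$ of the $\rho$-cells are mixed for $T$. We write
$$\omega(\rho)=m(\rho)\rho^d,\qquad v(m)=\lim_{\rho\to0}\omega(\rho).$$

The limit exists because $\omega(\rho/2)\le\omega(\rho)$.

**Remark 1.** Let $\partial T$ consist of the points whose neighborhoods all meet both $T$ and its complement in positive mass. If $P_X$ has full support, every mixed cell meets $\partial T$, by connectedness. When $\partial T\neq\emptyset$, we may then let $m(\rho)$ count the $\rho$-cells meeting $\partial T$, and $v(m)$ is the volume of $\partial T$. Null sets have no mixed cells, so distributions satisfying (i) have every profile. The profile $m(\rho)=\rho^{-d}$ imposes no restriction.

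Fix $\Xi=(d,L,c_d,\lambda,\alpha,C_\beta,\beta)$ with $0<\alpha\beta<d$ and $c_d\le2^{-d}$. Let $\mathcal P$ be the class of distributions satisfying Definitions 1–3. Let $\mathcal P(m)$ be the subclass whose tie sets all have profile $m$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\Xi$ unless stated otherwise.

## 3 OVERVIEW OF RESULTS

### 3.1 The Gain for Every Profile

For a target error $\varepsilon$, set
$$\tau=\varepsilon^{1/(\beta+1)},\qquad \Lambda_0(\varepsilon)=\tau^{-2-d/\alpha},\qquad M=\tau^{\beta-d/\alpha}.$$
Up to constants, $M$ is the number of cells of side $\tau^{1/\alpha}$ and margin $\tau$ that TMC permits. Define
$$G_m(\varepsilon)=\tau^\beta+\sup_\rho\ \omega(\rho)\min\Big\{1,\frac{m(\rho)}M\Big\}.$$

**Theorem 1.** *For every profile $m$ and every $\varepsilon\le c$, the class $\mathcal P(m)$ satisfies $\Lambda_{\rm pas}(\varepsilon)\asymp\Lambda_0(\varepsilon)$ and*
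$$c\,G_m(\varepsilon)\ \le\ \frac{\Lambda_{\rm act}(\varepsilon)}{\Lambda_0(\varepsilon)}\ \le\ G_m(\varepsilon)\log^C(1/\varepsilon).$$
*Algorithm 1 attains the upper-bound without knowing $\alpha,\beta$ or $m$. If $\alpha\beta\le1$, the lower-bounds hold with $P_X$ exactly uniform.*

The term $\tau^\beta$ is the ratio known under (i), and the supremum is the price of ties. To force an exhaustive search of a region, an adversary must scatter its $M$ informative cells across that region. Scattering creates boundary, so the profile limits how large the region can be.

**Corollary 1.** *If $m(\rho)\asymp\rho^{-D}$ with $0<D\le d$, the minimax active excess risk over $\mathcal P(m)$ is given by (1), up to logarithmic factors.*

*Proof.* The supremum in $G_m$ is of order $\sup_\rho\min\{\rho^{d-D},\rho^{d-2D}/M\}$. Up to constants, it is attained at $\rho=1$ or at $\rho=M^{-1/D}$. Hence
$$G_m\asymp\tau^\beta+M^{-1}+M^{-(d-D)/D}\asymp\tau^{\gamma/\alpha}.$$
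Now solve $n=\Lambda_0G_m$ for $\varepsilon$. ∎

The gain is thus polynomial for every $D<d$. It equals the gain under (i) exactly when $D\le d-\alpha\beta$ and $\alpha\beta\le d/2$. For example, take $d=2$ and $\alpha=\beta=1$, where the passive rate is $n^{-1/2}$:

| Tie boundary | no ties | $D\le1$ | $D=3/2$ | $D=2$ |
|---|---|---|---|---|
| Active rate | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-6/11}$ | $n^{-1/2}$ |

The first and last columns are the results of Minsker (2012) and Kpotufe et al. (2022).

When $\omega$ decays slowly, the logarithms in Theorem 1 hide whether there is any gain. The next result settles this.

**Theorem 2.** *For every profile $m$, the class $\mathcal P(m)$ satisfies*
$$c\,v(m)\le\liminf_{\varepsilon\to0}\frac{\Lambda_{\rm act}(\varepsilon)}{\Lambda_{\rm pas}(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\Lambda_{\rm act}(\varepsilon)}{\Lambda_{\rm pas}(\varepsilon)}\le C\,v(m).$$
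*In particular, $\Lambda_{\rm act}=o(\Lambda_{\rm pas})$ if and only if $v(m)=0$.*

### 3.2 Ties of Bounded Perimeter

A profile counts a mixed cell however slightly it is mixed. A more forgiving requirement on a set $T$, for some $C_\kappa\ge1$, is
$$\sum_{\rho\text{-cells }\mathcal C}\min\{P_X(\mathcal C\cap T),P_X(\mathcal C\setminus T)\}\le C_\kappa\rho^\kappa\quad\text{for all }\rho. \tag{3}$$
Under the uniform marginal, sets of finite perimeter satisfy (3) with $\kappa=1$, by the Poincaré inequality. Such sets can have a boundary of positive volume.

Every tie set in $\mathcal P$ satisfies (3) with $\kappa=\alpha\beta$ and a suitable $C_\kappa$. Indeed, $g_{yz}\le2\lambda\rho^\alpha$ on any $\rho$-cell meeting $T_{yz}$, so (2) applies.

**Theorem 3.** *Let $\alpha\beta<\kappa\le d$. Over the distributions in $\mathcal P$ whose tie sets satisfy (3), we have $\Lambda_{\rm pas}\asymp\Lambda_0$. The minimax active excess risk is $n^{-\theta}$ up to logarithmic factors, where*
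$$\theta=\min\Big\{\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta},\ \frac{\alpha+\kappa}{2\alpha+d},\ \frac{\kappa(\beta+1)}{2\kappa+\beta d}\Big\}>\frac{\alpha(\beta+1)}{2\alpha+d}.$$
*Algorithm 1 attains this rate. Constants may also depend on $\kappa$ and $C_\kappa$.*

### 3.3 Upper-Bounds

#### 3.3.1 An Adaptive Procedure

The inputs are $n$, a confidence level $\delta\le1/2$, and an upper-bound $\lambda\ge1$ on the Hölder constant. Put $\ell=\lceil6\log(4Ln/\delta)\rceil$.

Given a guess $a$ for $\alpha$, a **probe** of an $r$-cell requests $\lceil\ell r^{-2a}\rceil$ labels at a support point of the cell and computes their frequencies $\hat\eta$. It *eliminates* on that cell every label $y$ with
$$\max_{y'}\hat\eta_{y'}-\hat\eta_y>4\lambda r^a .$$
For a given pair $\{y,z\}$, the probe is a **hit** if it eliminates $y$ or $z$.

**Algorithm 1 (Meta Algorithm).** Let $I=\lceil\log n\rceil$ and $n_0=n/(L^2I)$.

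1. For each guess $a\in\{1/I,2/I,\dots,1\}$ and each pair $\{y,z\}$:
   - Set $A=[0,1)^d$ and $J=1+\lceil(\log_2n)/(2a)\rceil$.
   - For $r=1,\frac12,\dots,2^{1-J}$, run Algorithm 2 on $(A,r,k_r)$, where $k_r=n_0/(J^2\ell\lceil\ell r^{-2a}\rceil)$. After each run, remove from $A$ the $r$-cells that gave a hit.
2. Let $\mathcal L_a(x)$ be the set of labels never eliminated at $x$ under guess $a$.
3. At each $x$, start from $[L]$ and intersect with $\mathcal L_a(x)$ in increasing order of $a$, skipping any intersection that would be empty. Output the smallest remaining label.

**Algorithm 2 (Sweep).** The input is $(A,r,k)$. Call the $r$-cells in $A$ *leaves*, and let $|\mathcal C|$ be the number of leaves in a cell $\mathcal C$. The whole cube is the only *candidate* at scale $1$. For $\rho=1,\frac12,\dots,r$:

1. Let $t\in(0,\infty]$ be the largest value such that $\sum_{\mathcal C}\min(|\mathcal C|,t)\le k$, summing over the candidates at scale $\rho$.
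2. In each candidate with $|\mathcal C|\le t$, probe all leaves.
3. In each other candidate, probe $\lfloor\ell t\rfloor$ independent uniformly chosen leaves. If there are at least $\ell$ hits, *refine* the cell: its children become candidates. Otherwise *abandon* it for this sweep.

No cell is refined at $\rho=r$, since there $t<|\mathcal C|\le1$ implies $\lfloor\ell t\rfloor<\ell$. Each scale uses at most $\ell k$ probes, so Algorithm 1 never requests more than $n$ labels.

#### 3.3.2 A Guarantee for Each Distribution

The upper-bounds in Theorems 1 and 3 follow from one inequality, which allows a tie set to be replaced by any simpler approximation. For a set $T$, define
$$Q_T(r,\mu)=\inf_m\ \sup_\rho\ \omega(\rho)\min\{r^{-d},\,m(\rho)/\mu\}.$$
The infimum is over profiles $m$ of measurable sets $T'$ with $P_X(T\triangle T')\le\mu$. Let $Q=\max_{y\ne z}Q_{T_{yz}}$.

**Theorem 4.** *Let $P\in\mathcal P$, let $r_*$ be a scale, and put $\varepsilon=r_*^{\alpha(\beta+1)}$. Suppose that*
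$$n\ge C\log^6(n/\delta)\ \max_{r\ge r_*}\ r^{-2\alpha}\big[r^{\alpha\beta-d}+Q(r,\varepsilon r^{-\alpha})\big]. \tag{4}$$
*Then Algorithm 1 satisfies $\mathcal E(\hat h)\le C\varepsilon\log^2n$ with probability at least $1-\delta$.*

## 4 ANALYSIS

### 4.1 Proof of Lower-Bounds

#### 4.1.1 Construction of Joint Distributions

Fix a scale $r$ and put $H=\min(\lambda,1)r^\alpha/8$. On each $r$-cell $\mathcal C$, define
$$\phi(x)=\min\{1,\ 4\,\mathrm{dist}_\infty(x,\mathbb R^d\setminus\mathcal C)/r\}^\alpha .$$
It equals $1$ on the concentric cube of side $r/2$. If $\alpha\beta\le1$, let $P_X$ be uniform on $[0,1)^d$. Otherwise let it be uniform on the union of these concentric cubes. In both cases $P_X$ is near uniform, and every $r$-cell satisfies
$$P_X(\mathcal C)=r^d,\qquad \int_{\mathcal C}\phi\,dP_X\ge2^{-d}r^d,\qquad P_X(0<\phi\le u\mid\mathcal C)\le du^\beta\ \text{ for all }u>0.$$

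Let $\sigma$ take values in $\{-1,0,1\}$ and be constant on $r$-cells. Put $f=H\sigma\phi$ and
$$\eta_1=\frac{1+f}L,\qquad\eta_2=\frac{1-f}L,\qquad\eta_y=\frac1L\quad(y>2).$$

If $x,x'$ lie in one cell, then $|\phi(x)-\phi(x')|\le(4\|x-x'\|_\infty/r)^\alpha$. If they lie in different cells, the same quantity bounds each of $\phi(x)$ and $\phi(x')$. Thus $\eta$ is $(\lambda,\alpha)$-Hölder.

Every tie set equals $\{\sigma=0\}$ up to a null set. Also, $\mathcal M\ge|f|/L$ where $f\ne0$, and $\mathcal M=\infty$ elsewhere. Hence
$$P_X(\mathcal M\le t)\le P_X(\sigma\ne0)\,d\,(Lt/H)^\beta .$$
For a constant $c_1\in(0,1]$, TMC therefore holds whenever
$$P_X(\sigma\ne0)\le\mu_0:=c_1r^{\alpha\beta}. \tag{5}$$

Take scales $r\le w\le\rho$ and select $K$ of the $\rho$-cells. We use two priors, both independent across the selected cells and with $\sigma=0$ elsewhere.

- **Islands.** With probability $1/2$, a selected cell is *empty*, meaning that $\sigma=0$ on it. Otherwise $\sigma$ equals a uniform random sign on one uniformly chosen $w$-subcell and vanishes on the rest.
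- **Block.** Here $w=\rho=r$, and every selected cell receives a uniform random sign.

Randomizing the location of the ties follows Kpotufe et al. (2022). The two additional scales let us respect a given geometry.

#### 4.1.2 Establishing the Lower-Bounds

**Proposition 1.** *Let $U=K(\rho/w)^d$. Under either prior, any active learner with $n\le U/(16H^2)$ has average excess risk at least $2^{-d-3}HKw^d/L$. Under the block prior, the same holds for any passive learner with $n\le r^{-d}/(16H^2)$.*

*Proof.* The selected cells contain $U$ subcells of side $w$. For such a subcell $u$, let $n_u$ count the queries in $u$. Let $P_{u,\pm}$ be the law of the learner's transcript given that $\sigma=\pm1$ on $u$, with the other selected cells averaged out. Write $\mathbb E$ for expectation under the full prior.

For islands, let $P_0$ be the law given that the cell containing $u$ is empty. A query in $u$ contributes divergence $-L^{-1}\log(1-f^2)\le H^2$. Applying the chain rule with the other cells fixed, and then convexity, gives
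$$\mathrm{KL}(P_0\|P_{u,\pm})\le H^2\,\mathbb E_0n_u\le2H^2\,\mathbb En_u .$$
For the block, a query in $u$ contributes at most $3H^2$, so $\mathrm{KL}(P_{u,+}\|P_{u,-})\le6H^2\,\mathbb En_u$. In both cases, Pinsker's inequality yields
$$V_u:=\mathrm{TV}(P_{u,+},P_{u,-})\le2H\sqrt{\mathbb En_u}.$$
Since $\sum_un_u\le n$, the average of $V_u$ is at most $2H\sqrt{n/U}\le1/2$. For a passive learner, $\mathbb En_u=nr^d$ gives the same bound.

For each $x\in u$,
$$P_{u,+}(\hat h(x)\ne1)+P_{u,-}(\hat h(x)\ne2)\ge1-V_u ,$$
and each of these errors costs at least $H\phi(x)/L$. Each pair $(u,\pm)$ has prior probability at least $(w/\rho)^d/4$. The average risk is therefore at least
$$\sum_u\tfrac14(w/\rho)^d(1-V_u)\,2^{-d}Hw^d/L\ \ge\ 2^{-d-3}HKw^d/L.\qquad∎$$

**Lower-bounds in Theorem 1.** Choose $r$ so that $r^{\alpha(\beta+1)}$ is a sufficiently large constant multiple of $\varepsilon$, up to dyadic rounding. Put $M_0=\mu_0r^{-d}$. Then $M_0\asymp M$, and $M_0\ge2^d$ for small $\varepsilon$. Both constructions below have
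$$2^{-d}\mu_0\le Kw^d\le\mu_0 .$$
So they satisfy (5), and the risk in Proposition 1 exceeds $\varepsilon$.

First select all $r$-cells in one dyadic cube of volume in $(2^{-d}\mu_0,\mu_0]$, and use the block prior. At most one cell per scale is mixed, so these distributions lie in $\mathcal P(m)$. Proposition 1 gives
$$\Lambda_{\rm pas}\gtrsim\Lambda_0,\qquad\Lambda_{\rm act}\gtrsim\Lambda_0\tau^\beta. \tag{6}$$

It remains to prove $\Lambda_{\rm act}\gtrsim\Lambda_0\,\omega(\rho)\min\{1,m(\rho)/M_0\}$ for each $\rho$. By (6), we may assume $\omega(\rho)>\mu_0$. If $m(\rho)>M_0$, replace $\rho$ by the coarsest scale with this property, which does not decrease the claimed bound. We now have $m(\rho)\le2^dM_0$. We also have $\rho\ge r$: otherwise $\omega(r)\ge\omega(\rho)>\mu_0$, so $m(r)>M_0$, contradicting the choice of $\rho$.

By Definition 4, we can choose $m(s)$ cells at every scale $s$ so that each chosen cell has a chosen parent. Select $K=\min\{m(\rho),\lfloor M_0\rfloor\}$ of the chosen $\rho$-cells, and note that $K\asymp m(\rho)$. Let $w\le\rho$ be the largest scale with $Kw^d\le\mu_0$. Then $w\ge r$, since $K\le M_0$. If $w<\rho$, maximality gives $Kw^d>2^{-d}\mu_0$. If $w=\rho$, then $Kw^d\ge\min\{\omega(\rho),\lfloor M_0\rfloor r^d\}\ge\mu_0/2$.

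Use the island prior. At scales $s>\rho$, only chosen cells can be mixed. At scales $s\le\rho$, at most $K\le m(s)$ cells are mixed. The distributions thus lie in $\mathcal P(m)$. Finally,
$$U\ge K^2\rho^d/\mu_0\gtrsim r^{-d}\,\omega(\rho)\,m(\rho)/M_0,$$
and Proposition 1 gives the claim. ∎

**Remark 2.** The construction does not depend on counting mixed cells in place of the actual boundary. Suppose $\alpha\beta\le1$ and $m(s)\asymp s^{-D}$ with $D\ge d-1$. For $s\ge w$, the boundary of the islands meets $O(m(s))$ cells of side $s$. For $s<w$, it meets $O(K(w/s)^{d-1})$ such cells. Both counts are $O(s^{-D})$, as is the count for the block. So in this range Corollary 1 also holds for the uniform marginal under an ordinary box-counting condition on $\partial T$.

**Lower-bounds in Theorem 3.** The block has at most one mixed cell per scale, so it satisfies (3) because $\kappa\le d$. Hence (6) holds, giving the passive bound and the first exponent.

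Next take any scales $w\ge r$ with $w^\kappa\le\mu_0$. Let $\rho\ge w$ be the smallest scale with $(w/\rho)^d\le w^\kappa$. It exists since $\kappa\le d$. Select all $\rho$-cells and use the island prior, so that $2^{-d}w^\kappa\le Kw^d\le w^\kappa$.

The sum in (3) vanishes at scales at most $w$, and is at most $w^\kappa$ at larger scales. Thus (3) and (5) hold. By Proposition 1, a budget $n\le c\,w^{-d}r^{-2\alpha}$ leaves risk at least $c\,r^\alpha w^\kappa$. Since $\kappa>\alpha\beta$, both $w=r$ and $w^\kappa\asymp r^{\alpha\beta}$ are allowed for small $r$. These choices give the second and third exponents. ∎

### 4.2 Proof of Upper-Bounds

#### 4.2.1 A Favorable Event

Consider a sweep at scale $r$, for a guess $a\le\alpha$ and a fixed pair of labels. Write $g,T$ for $g_{yz},T_{yz}$, and put $\Delta_r=8\lambda r^a$. Let $S$ be the set of leaves on which $g>\Delta_r$ somewhere. Let $S^+$ be the set of leaves disjoint from $T$. Smoothness gives $S\subset S^+$.

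**Lemma 1.** *With probability at least $1-\delta$, the following hold in all sweeps with $a\le\alpha$.*

*(a) A label eliminated on a leaf is nowhere Bayes optimal on it. Every probe of a leaf in $S$ is a hit, and every hit is on a leaf in $S^+$.*

*(b) An abandoned cell contains at most $4|\mathcal C|/t$ leaves of $S$.*

*(c) A refined cell contains at least $|\mathcal C|/(2t)$ leaves of $S^+$.*

*Proof.* All probabilities are conditional on the past. By Hoeffding's inequality and smoothness, a probe satisfies $\|\hat\eta-\eta(x)\|_\infty\le2\lambda r^a$ throughout its leaf, except with probability $2Le^{-2\ell}$. Estimated gaps between labels are then within $4\lambda r^a$ of the true gaps, which gives (a).

Now consider step 3 of the sweep. If $t<1$, then (b) is trivial and no cell is refined, so assume $t\ge1$. If the fraction of leaves in $S$ exceeds $4/t$, the number of probes landing in $S$ has mean at least $2\ell$. By Chernoff's bound, it falls below $\ell$ with probability at most $e^{-\ell/4}$. If the fraction in $S^+$ is below $1/(2t)$, the number landing in $S^+$ has mean at most $\ell/2$. It reaches $\ell$ with probability at most $e^{-\ell/6}$. Together with (a), this gives (b) and (c).

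There are at most $n$ probes, and at most $n$ cells are sampled with $t\ge1$. The total failure probability is at most $n(2L+2)e^{-\ell/6}\le\delta$. ∎

We work on this event through the proof of Theorem 4. By (a), $T\subset A$ at all times.

#### 4.2.2 The Mass Missed by a Sweep

**Proposition 2.** *There is a constant $C_0=C_0(d,c_d)$ with the following property. Let $\nu=P_X(A\setminus T)$ before a sweep, and let $\mu>0$. Let $T'$ have profile $m$, with $P_X(T\triangle T')\le\mu$. Suppose that*
$$k\ge C_0\Big[(\nu+\mu)r^{-d}+\sup_\rho\ \omega(\rho)\min\{r^{-d},m(\rho)/\mu\}\Big]. \tag{7}$$
*Then, after the hits are removed, $P_X(A\cap\{g>\Delta_r\})\le CJ\mu$.*

*Proof.* Each cell is of one of three kinds: *mixed* for $T'$, *outer* if $P_X(\mathcal C\cap T')=0$, or *inner* if $P_X(\mathcal C\setminus T')=0$. The union of all inner cells contains mass at most $\mu$ outside $T$.

Call a cell *light* if it is outer, or if it is inner and more than half of its mass lies outside $T$. At any one scale, the leaves in outer cells have mass at most $\nu+\mu$, and the light inner cells have mass at most $2\mu$. For $C_0$ large, the number of leaves in the light cells of one scale is therefore at most
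$$(\nu+3\mu)/(c_dr^d)\le k/2. \tag{8}$$

*Step 1: a lower-bound on $t$.* Fix $\rho<1$. Let $t$ and $t'$ be the values used at scales $\rho$ and $2\rho$, and suppose $t<\infty$. Some cell was then refined at scale $2\rho$, so $t'<\infty$ too.

Consider a refined $2\rho$-cell that is inner and not light. Its intersection with $T$ has mass at least $c_d\rho^d$. Since $T\subset A$, the cell contains at least $c_d^2(\rho/r)^d$ leaves. By Lemma 1(c), it contains mass at least $c_d^3\rho^d/(2t')$ outside $T$. Hence there are at most $2\mu t'/(c_d^3\rho^d)$ such cells.

There are also at most $k/t'$ of them, because each contributes $t'$ to the sum defining $t'$. The geometric mean of these two bounds does not involve $t'$, and shows that their number is at most $\sqrt{2\mu k/(c_d^3\rho^d)}$.

Since $t$ is finite, the sum defining it equals $k$. By (8), children of light cells contribute at most $k/2$. Every other refined cell contributes at most $2^dt$ through its children. At most $m(2\rho)\le m(\rho)$ of these cells are mixed. So
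$$\frac k2\le2^dt\Big(m(\rho)+\sqrt{2\mu k/(c_d^3\rho^d)}\Big).$$
For a constant $C_1=C_1(d,c_d)\ge1$, this gives
$$\frac1t\le C_1\max\Big\{\frac{m(\rho)}k,\ \sqrt{\frac\mu{k\rho^d}}\Big\}. \tag{9}$$
This also holds at $\rho=1$, where a finite $t$ equals $k$. We take $C_0\ge C_1$.

*Step 2: the loss at one scale.* Suppose some $\rho$-cell is abandoned. Then $t<(\rho/r)^d$. Write $m=m(\rho)$ and $\omega=\omega(\rho)$. By Lemma 1(b) and (8), the leaves of $S$ in abandoned mixed or outer $\rho$-cells have mass at most
$$\frac4{c_d}\cdot\frac{\omega+kr^d}t. \tag{10}$$
By (7), at least one of the following holds:
$$\text{(I) }\ \omega\le kr^d/C_0,\qquad\text{(II) }\ \omega m\le k\mu/C_0 .$$

Suppose the first term attains the maximum in (9). Then $(r/\rho)^d<1/t\le C_1m/k$, so $kr^d<C_1\omega$. This rules out (I). By (II),
$$(\omega+kr^d)/t\le(1+C_1)\,C_1\omega m/k\le(1+C_1)\mu .$$

Suppose instead that the second term attains the maximum. Since $r^d<\rho^d/t$,
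$$kr^d/t\le k\rho^d/t^2\le C_1^2\mu .$$
Under (I), this also bounds $\omega/t$. Under (II), $\omega/t\le C_1\sqrt{\mu\,\omega m/k}\le C_1\mu$.

In every case, (10) is at most $C\mu$.

*Step 3: summing.* By Lemma 1(a), a leaf of $S$ stays in $A$ only if it was never probed, in which case it lies in an abandoned cell. The leaves of $S$ in inner cells have total mass at most $\mu$, since they are disjoint from $T$. Step 2 bounds the remaining ones at each of at most $J$ scales. ∎

#### 4.2.3 Proof of Theorem 4

Let $a$ be the largest guess not exceeding $\alpha$. For $C$ large, (4) forces $n$ to be large, so that $a\ge\alpha-1/\log n\ge\alpha/2$ and $J\lesssim\log n$. It also gives $r_*^{2a}\ge r_*^{2\alpha}\ge1/n$, so the scale $r_*$ is visited. For all $r\ge r_*$ we then have
$$\Delta_r\asymp r^\alpha,\qquad k_r\gtrsim nr^{2\alpha}/\log^5(n/\delta).$$

Fix a pair of labels. Put $\mu_r=\varepsilon r^{-\alpha}$, and note that $\mu_r\le r^{\alpha\beta}$ for $r\ge r_*$. Let $A_r$ be the set $A$ after the sweep at scale $r$. We show by induction that
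$$P_X(A_r\cap\{g>\Delta_r\})\le CJ\mu_r\qquad\text{for all }r\ge r_*, \tag{11}$$
where $C$ is the constant of Proposition 2.

Before the first sweep, $\nu\le1$. Before any later sweep, (2) and the induction hypothesis give $\nu\le C_\beta\Delta_{2r}^\beta+CJ\mu_{2r}$. In both cases $\nu\lesssim Jr^{\alpha\beta}$. Choose $T'$ and $m$ attaining $Q_T(r,\mu_r)$ within a factor of two. Then (4) implies (7), and Proposition 2 gives (11).

The sets $A_r$ decrease, and $g\le1<\Delta_1$. Splitting according to $\Delta_r<g\le\Delta_{2r}$, we obtain
$$\int_{A_{r_*}}g\,dP_X\le C_\beta\Delta_{r_*}^{\beta+1}+\sum_{r_*\le r<1}\Delta_{2r}\,CJ\mu_r\lesssim J^2\varepsilon. \tag{12}$$

Guesses up to $a$ never eliminate a Bayes label. None of their intersections is skipped, so $\hat h(x)\in\mathcal L_a(x)$. Suppose that $y=\hat h(x)$ is not Bayes optimal at $x$, and let $z$ be a Bayes label. Neither label was eliminated at $x$ under guess $a$. Thus $x$ lies in the set $A_{r_*}$ of the pair $\{y,z\}$, and the loss at $x$ equals $g_{yz}(x)$. Summing (12) over pairs completes the proof. ∎

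#### 4.2.4 Active Upper-Bounds in Theorems 1 and 3

**Theorem 1.** Take $T'=T$. The expression maximized in (4) is at most
$$r^{\alpha\beta-d-2\alpha}+\sup_\rho\ \omega(\rho)\min\{r^{-2\alpha-d},\ m(\rho)r^{-\alpha}/\varepsilon\}.$$
This is largest at $r=r_*$, where it equals $\Lambda_0(\varepsilon)G_m(\varepsilon)$.

**Theorem 3.** Given $\mu\le1$, let $s$ be the largest scale with $C_\kappa s^\kappa\le\mu$. Call a cell *tied* if more than half of its mass lies in $T$. Let $T'$ be the union of the tied $s$-cells. By (3), $P_X(T\triangle T')\le\mu$.

Call a cell a *switch* if it has a child of the opposite status. A switch of side $u$ contributes at least $c_d(u/2)^d/2$ to the sum in (3), so there are $O(u^{\kappa-d})$ switches of that side. Every cell mixed for $T'$ contains a switch of side greater than $s$, possibly the cell itself. Thus $T'$ has profile $\min\{\rho^{-d},B\}$ for an integer $B\lesssim s^{\kappa-d}\log(2/s)$. Since $\omega\le1$,
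$$Q(r,\mu)\lesssim\min\{r^{-d},\mu^{-d/\kappa}\}\log(2/\mu).$$

The function $r^{-2\alpha}\min\{r^{-d},(r^\alpha/\varepsilon)^{d/\kappa}\}$ is a power of $r$ on each side of $r=\varepsilon^{1/(\alpha+\kappa)}$, and decreases beyond that point. Its maximum over $r\ge r_*$ is attained there or at $r_*$. Up to a logarithm, the maximum in (4) is therefore at most
$$\tau^{\beta-2-d/\alpha}+\varepsilon^{-(2\alpha+d)/(\alpha+\kappa)}+\tau^{-2-\beta d/\kappa}\asymp\varepsilon^{-1/\theta}.$$

In both theorems, to reach expected risk $\varepsilon$, apply Theorem 4 with $\delta=\varepsilon/2$ and $r_*^{\alpha(\beta+1)}\asymp\varepsilon/\log^3(1/\varepsilon)$. This increases the required budget by at most a power of $\log(1/\varepsilon)$. For Theorem 1, this uses that $G_m$ is nondecreasing in $\varepsilon$. ∎

#### 4.2.5 Passive Upper-Bound and Proof of Theorem 2

We use the standard peeling argument of Audibert and Tsybakov (2007). Suppose that on an $r$-cell we predict the most frequent of $N$ labels drawn in that cell. If $u=\eta_{(1)}(x)-\eta_y(x)$, Hoeffding's inequality shows that $y$ is predicted at $x$ with probability at most
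$$\exp\big(-N(u-2\lambda r^\alpha)_+^2/2\big).$$
Use this rule with $N\gtrsim r^{-2\alpha}$ on any collection of $r$-cells. Splitting according to $u\le r^\alpha$ or $2^{j-1}r^\alpha<u\le2^jr^\alpha$, TMC bounds the expected loss on those cells by
$$LC_\beta\sum_{j\ge0}(2^jr^\alpha)^{\beta+1}\exp\big(-c(2^{j-1}-2\lambda)_+^2\big)\lesssim r^{\alpha(\beta+1)}. \tag{13}$$

For a passive learner with $n\ge r^{-2\alpha-d}$, the count $N$ is binomial with mean at least $c_dr^{-2\alpha}$. Since $\mathbb Ee^{-Nq}\le e^{-q\mathbb EN/2}$ for $q\in[0,1]$, the bound (13) still holds. Hence $\Lambda_{\rm pas}\lesssim\Lambda_0$ on all of $\mathcal P$, which completes Theorems 1 and 3.

**Proof of Theorem 2.** If $v(m)>0$, then $m(\rho)\to\infty$ as $\rho\to0$, so $G_m\ge v(m)$. Theorem 1 then gives the lower-bound.

For the upper-bound, fix a scale $\rho$ and let $r\to0$. Use probes with $a=\alpha$ and $\ell=\lceil C\log(1/r)\rceil$. Let $r_1\in[\ell r,2\ell r]$ be a scale. Consider the following learner.

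1. Probe all $r_1$-cells. For each pair of labels, let $A$ be the union of those that are not hits.
2. In each $\rho$-cell, probe $k=\lceil\ell^2r^{-\alpha\beta}\rceil$ independent uniformly chosen $r$-cells. Call the $\rho$-cell *live* for a pair if one of these probes is a hit.
3. Let $R$ be the union, over pairs, of the part of $A$ lying in live cells. On each $r$-cell of $R$, predict the most frequent of $\lceil r^{-2\alpha}\rceil$ fresh labels. Elsewhere, predict a label that step 1 did not eliminate.

Step 1 uses $O(\ell^{1-d-2\alpha}r^{-2\alpha-d})$ labels, and step 2 uses $O(\rho^{-d}\ell^3r^{-2\alpha-\alpha\beta})$. Both are $o(r^{-2\alpha-d})$.

For $C$ large and $r$ small, two facts hold for all pairs, except with probability $r^{\alpha(\beta+1)}$. First, Lemma 1(a) holds for all probes. Second, a $\rho$-cell is live whenever more than a fraction $\ell/k$ of its $r$-cells meet $\{g>\Delta_r\}$. We work on this event.

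On $A$ we have $g\le\Delta_{r_1}\le2\ell\Delta_r$. By (2), $P_X(A\setminus T)=o(1)$, uniformly over the class. A live cell has positive mass outside $T$, so it is either mixed or has no tie mass. Therefore $R$ has volume at most $L^2(\omega(\rho)+o(1))$. For small $r$, the whole procedure uses at most $3L^2\omega(\rho)r^{-2\alpha-d}$ labels. We impose this as a hard budget, which matters only on the failure event.

The expected loss on $R$ is bounded by (13). Outside $R$, as in Section 4.2.3, the loss is at most the sum over pairs of $\int g\,dP_X$, taken over the part of $A$ in cells that are not live. In those cells, $\{g>\Delta_r\}$ has total mass at most $\ell/(c_dk)$. Each pair thus contributes at most
$$C_\beta\Delta_r^{\beta+1}+2\ell\Delta_r\cdot\frac\ell{c_dk}\lesssim r^{\alpha(\beta+1)} .$$

For small $r$, the expected risk is therefore $O(r^{\alpha(\beta+1)})$, with a constant independent of $\rho$. It follows that $\limsup\Lambda_{\rm act}/\Lambda_0\le C\omega(\rho)$. Letting $\rho\to0$ finishes the proof. ∎

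## 5 CONCLUSION

A non-unique Bayes classifier does not by itself prevent savings in active learning. The covering numbers of the tie boundary determine the minimax savings up to logarithms, and the savings are limited to a constant factor exactly when that boundary may have positive volume. The resulting rates are attained without knowledge of the geometry.

Our results assume $\alpha\le1$, $\alpha\beta<d$ and a two-sided bound on cell masses. We have not optimized the logarithmic factors or the dependence on $L$. Higher smoothness remains open; it limits how fast $\eta$ can move away from a tie, and so may interact with the geometry differently.
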